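\documentclass[a4paper, 12pt]{article}
\usepackage{amssymb,amsmath}
\begin{document}

\title{Tight Bounds for Testing and Learning\\
Read-Once Functions\\with Subcube Identity Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A subcube identity query asks whether a Boolean function is constant on a
subcube; at a single point it returns the value. Fix $l$, and consider read-once
functions of $n$ variables with arbitrary gates of at most $l$ inputs. We prove
that $\Theta(n^{\lceil l/2\rceil})$ queries are necessary and sufficient in the
worst case for checking a given function with $n$ essential variables when
$l\ge3$, and for deterministic learning when $l\ge3$ and $l\ne4$. The previous
upper bounds were $O(n^l)$ and $O(n^{l+2})$. For monotone gates and $l\ge6$,
deterministic learning with ordinary point queries takes
$\Theta(n^{\lfloor l/2\rfloor})$ queries. The first learning bound is attained in
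polynomial time for odd $l$; otherwise only queries are counted.
\end{abstract}

\newpage

In the usual setting of test theory, an unknown Boolean function is examined point
by point, and each query may depend on the earlier answers. A function is
{\it read-once in a basis $B$} if it has a formula over $B$ that uses no variable
twice. In the basis $\{\land,\lor\}$, such a function of $n$ variables can be
identified with $O(n^2)$ point queries \cite{AHK}. Once negation is allowed, $2^n$
are needed, because the constant $0$ must be told from every conjunction of $n$
literals.

We study the basis $B_l$ of all functions of at most $l$ variables and the basis
$B_l^+$ of the monotone ones among them. Every finite basis lies in some $B_l$.
The number $l\ge3$ is fixed, and all implied constants may depend on it.

To get around the exponential barrier, Voronenko \cite{V09} introduced queries
addressed to subcubes. His query $\neq$, now called a {\it subcube identity query},
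tells whether the function is constant on a subcube, and returns the value if the
subcube is a point. Point queries are denoted by $f(x)$. He considered three
problems for read-once functions of $n$ variables in a basis $B$:
\begin{trivlist}
\item $Diag$ --- identify an unknown function;
\item $Ess$ --- do the same, knowing that all $n$ variables are essential;
\item $Alt$ --- distinguish a given function with $n$ essential variables from all
the others.
\end{trivlist}
The {\it Shannon function} $L_T[P,B](n)$ is the worst-case number of queries of
type $T$ made by the best deterministic algorithm for the problem $P$.

For point queries, $L_{f(x)}[Alt,B_l](n)=\Theta(n^l)$. The lower bound is due to
Voronenko \cite{V07} and the general upper bound to Chistikov \cite{C12}.
Chistikov and Voronenko \cite{CV} showed that identity queries give polynomial
learning in many finite bases, but not in all infinite ones. Chistikov \cite{C12},
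using the algorithm of Bshouty, Hancock and Hellerstein \cite{BHH}, then obtained
$L_{\neq}[Diag,B_l](n)=O(n^{l+2})$. This also bounds $L_{f(x)}[Diag,B_l^+](n)$.
We know of no better published upper bounds for general $l$. We prove the following
results.

{\bf Theorem 1.} {\it For every $l\ge3$,}
$$L_{\neq}[Alt,B_l](n)=\Theta(n^{\lceil l/2\rceil}).$$

{\bf Theorem 2.} {\it Let $P$ be $Diag$ or $Ess$. For every $l\ge3$ with $l\ne4$,
$$L_{\neq}[P,B_l](n)=\Theta(n^{\lceil l/2\rceil}).$$
For odd $l$ this is attained in polynomial time. For $l=4$ the Shannon function
lies between $\Omega(n^2)$ and $O(n^3)$.}

{\bf Theorem 3.} {\it For every $l\ge6$,}
$$L_{f(x)}[Diag,B_l^+](n)=\Theta(n^{\lfloor l/2\rfloor}).$$

The upper bounds in Theorems 1 and 2 carry over to every basis contained in $B_l$.
For even $l$ in Theorem 2, and in Theorem 3, our optimal algorithm is not
polynomial-time. For even $l$ we also give a polynomial-time algorithm with
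$O(n^{l/2+1})$ identity queries.

The exponent arises as follows. A wrong function can imitate the right one by
hiding a gate inside its long conjunctions and parities. Singling out one argument
of a conjunction multiplies the number of queries by $n$, but uses up two inputs of
the hidden gate. One further input can be an unknown parity, which costs one more
factor $n$. We show that nothing else is expensive, and that all hidden gates can
be searched for at the same time.

\medskip

Let $R_l$ be the class of read-once functions in $B_l$. It is closed under fixing
and negating variables, and has $2^{O(n\log n)}$ members on $n$ variables. An
{\it $l$-formula} is a rooted tree whose leaves are the variables, each occurring
once, and whose internal nodes carry gates with $1$ to $l$ inputs. Gates may ignore
inputs, so every $g\in R_l$ has an $l$-formula containing all its variables. If
there are at least two variables, unary gates can be absorbed into their neighbours.

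For a subcube $\rho$, let $g[\rho]$ be the value of $g$ if $g$ is constant on
$\rho$, and $*$ otherwise. From now on a {\it query} returns $g[\rho]$. This changes
the Shannon functions for $\neq$ by a factor of at most two. Two functions
{\it agree} on $\rho$ if they give the same answer. If $g=h(g_1,\dots,g_r)$ and the
$g_i$ have disjoint sets of variables, then
$$g[\rho]=h\big[g_1[\rho],\dots,g_r[\rho]\big],$$
where a vector over $\{0,1,*\}$ is read as a subcube. We write $\pm g$ for $g$ or
its negation, and $g_\alpha$ for the restriction of $g$ by an assignment $\alpha$.

A nonempty set $M$ of variables is a {\it module} of $g$ if
$g=g^M(g_M,\,\cdot\,)$, where the Boolean function $g_M$ uses only variables in $M$
and the dot stands for the remaining variables. Equivalently, all nonconstant
restrictions of $g$ obtained by fixing the variables outside $M$ are equal up to
negation. The trace of a module on the free variables of a restriction is a module
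of that restriction, or is empty.

A gate with at least two inputs is {\it linear} if it is $\pm$ their parity. It is
{\it conjunctive} if it takes one of its values at exactly one point. That point
gives each input its {\it passing} value; the opposite value is {\it blocking}.
A gate is {\it prime} if it has at least three inputs, all essential, and its only
modules are the singletons and the set of all inputs. We use two known facts.

{\bf Statement 1} (\cite{ASH,KUZ}; see also \cite{MR}). {\it A function $F$ of at
least two variables, all essential, is computed by a tree of prime, linear and
conjunctive gates that is reduced: no gate composed with the gate of a child is
linear or conjunctive. Let $X_u$ be the set of leaves below a node $u$ of such a
tree. The modules of $F$ are exactly the sets $X_u$ and the unions of sets $X_u$
over children of one non-prime node. Also, $F\in R_l$ iff all prime gates have at
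most $l$ inputs.}

In particular, a module that meets $X_u$ either contains it or lies in it.

{\bf Statement 2} (\cite{NN,ABNNR}). {\it For fixed $\varepsilon>0$ one can
construct in polynomial time a list of $O(m)$ vectors in $\{0,1\}^m$ on which the
average of $(-1)^{\sum_{i\in I}z_i}$ has absolute value at most $\varepsilon$ for
every nonempty $I$.}

Take $\varepsilon=2^{-l}$. By Fourier inversion, the parities of any $l$ or fewer
disjoint nonempty sets of coordinates take all combinations of values on the list.
For a linear node $w$, let $Z_w$ be such a list, indexed by its children.

{\bf Frames and cells.}

In Lemmas 1--3, $F\in R_l$ is a function on a set $K$ of essential variables,
$2\le|K|\le n$. Nodes are those of its reduced tree. We identify a node $u$ with
$X_u$ when convenient, and write $F_u$ for its function and $\deg u$ for its number
of children. Thus $\sum_u\deg u<2n$.

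For each node $u$ choose points $a_u^0,a_u^1$ on $X_u$ that differ in one variable
and satisfy $F_u(a_u^b)=b$. We do this from the leaves upwards: take two adjacent
input vectors on which the gate of $u$ differs, and give each child its chosen point
with the required value. Let $a_u^*$ be the whole cube on $X_u$. Fix also an
assignment $c_u$ outside $X_u$ that restricts $F$ to $\pm F_u$.

A {\it frame} is a connected set $S$ of internal nodes. Its highest node is its
{\it top}, and its nodes with no child in $S$ are {\it terminal}. The children of
its nodes that lie outside $S$ are {\it boundary children}. Let $v$ be the top. A
vector $t$ over $\{0,1,*\}$, indexed by the boundary children, defines the
{\it $S$-query} $\rho_S(t)$. It consists of $c_v$ together with $a_u^{t_u}$ for each
boundary child $u$. If $S=\{v\}$, the query is {\it elementary at $v$}.

A function $g$ on $K$ is {\it close} to $F$ if
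\begin{trivlist}
\item (C1) every module of $g$ is a module of $F$;
\item (C2) $g$ agrees with $F$ on all elementary queries.
\end{trivlist}
By (C2), all variables of such a function are essential.

{\bf Lemma 1.} {\it There is a set $\mathcal C(F)$ of $O(n^2)$ subcubes, on each of
which $F$ is constant, such that every $g\in R_l$ agreeing with $F$ on them is close
to $F$.}

{\bf Proof.} For (C1) we adapt an argument of Chistikov \cite{C12}. Following him,
call $A\subseteq K$ {\it conservative} if at each prime node it meets at most one
child or all children. A set of bounded size has a conservative extension of bounded
size: at each prime node where it branches, add a variable from every missed child.
This creates no new branching nodes.

For conservative $A$, fix the other variables so that each node where $A$ branches
keeps its kind, and each other internal node meeting $A$ transmits its input or its
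negation. Call the restriction $F|A$. Its reduced tree is obtained from the tree
induced on $A$ by contracting the edges that violate reducedness.

For each internal node $u$ fix a pair $P_u$ of variables with least common ancestor
$u$; for a leaf put $P_u=X_u$. For distinct variables $x,z$, let $v$ be their least
common ancestor and $u$ the child of $v$ containing $x$. Let $A(x,z)$ be a
conservative extension of $\{x,z\}\cup P_u$ of bounded size. Include in
$\mathcal C(F)$ all points of the subcube that defines $F|A(x,z)$. This gives
$O(n^2)$ points. The nodes $u$ and $v$ both survive in the induced tree and the edge
between them is not contracted. Hence $A(x,z)\cap X_u$ is a node of the reduced tree
of the restriction.

Let a module $M$ of $g$ contain $x$ and $z$. Then $M\cap A(x,z)$ is a module of
$F|A(x,z)$. It meets the node just found and does not lie in it, so $P_u\subseteq M$.
If $v$ is prime, $M$ also meets all children of $v$. For any $x'\in X_u$, the module
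$M\cap A(x',z)$ contains $P_u$ and $z$, and therefore $x'$. So $X_u\subseteq M$.
Applying this at the least common ancestor of $M$ gives (C1).

For (C2) it suffices to consider elementary queries on which $F$ is constant, since
any other one contains two elementary points with different values. At a prime node
include them all. At a conjunctive node include the all-passing point and, for each
child, the query in which it is blocking and its siblings are free. Every constant
elementary query lies in one of these.

At a linear node with $m$ children, the values of $g$ at the elementary points form
a function $h\in R_l$ of $m$ variables. If $h$ is not $\pm$ the parity, take a lowest
node of its $l$-formula that does not compute $\pm$ the parity of its leaves. Fix the
variables outside this node arbitrarily. Then $h$ becomes a constant or a
non-parity gate applied to at most $l$ parities of disjoint sets. Thus every wrong
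$h$ differs from the required function on at least a $2^{-l}$ fraction of the points.
There are $2^{O(m\log m)}$ choices of $h$, so by a union bound some $O(m\log m)$
points exclude them all.\hfill$\Box$

A {\it cell} is a list of $r\le l$ disjoint modules $M_1,\dots,M_r$ of $F$, called
its {\it parts}, whose union $M$ is also a module. Then
$$F=F^M\big(\Phi(F_{M_1},\dots,F_{M_r}),\,\cdot\,\big)$$
for some gate $\Phi$. Let $F\langle\Gamma\rangle$ be the function obtained by
putting a gate $\Gamma$ in place of $\Phi$.

Let $v$ be the lowest internal node containing $M$. The {\it frame of the cell}
consists of $v$ and the nodes below $v$ that meet at least two parts. Denote it by
$S$. Statement 1 gives the following description.
\begin{itemize}
\item $M$ is a union of children of $v$. Every other node of $S$ is a union of at
least two parts. Hence $|S|\le l$.
\item Each part is a union of boundary children of one node of $S$, its {\it owner}.
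If $r\ge2$, each terminal node owns at least two parts.
\item The boundary children of a non-prime node fall into {\it blocks}. There is one
block for each part it owns. At $v$ there may also be an {\it outer block}, formed by
the children outside $M$.
\end{itemize}

The next lemma says that, among close functions, errors in different gates cannot
mask each other.

{\bf Lemma 2.} {\it Let $g$ be close to $F$.

{\rm(a)} Suppose that $g=g^M(\Gamma(g_{M_1},\dots,g_{M_r}),\,\cdot\,)$ with $r\le l$,
and let $S$ be the frame of the resulting cell of $F$. One can normalize $\Gamma$,
by negating some inputs and possibly the output, so that $g$ agrees with
$F\langle\Gamma\rangle$ on all $S$-queries. The negations depend only on $F$ and the
functions $g_{M_i}$, $g^M$.

{\rm(b)} Let $S$ be a frame in which every node other than the top is a module of
$g$. Then $g$ agrees with $F$ on all $S$-queries.

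{\rm(c)} If every normalized gate of an $l$-formula for $g$ equals the gate $\Phi$
of its cell, then $g=F$.}

{\bf Proof.} Let $g=g^P(g_P,\,\cdot\,)$, where $P$ is a union of children of a node
$w$. By (C1), $P$ is a module of $F$. Write the elementary queries at $w$ as
$(\sigma,\tau)$, where $\sigma$ is the portion on $P$. Some Boolean $\tau_0$
restricts $F$ to $\pm F_P$. By (C2), $g[\sigma,\tau_0]=F[\sigma,\tau_0]$ for all
$\sigma$. So $g(\,\cdot\,,\tau_0)$ is nonconstant and equals $\pm g_P$. Negating $g_P$
and the corresponding input of $g^P$ if necessary, we obtain the first of the
equalities
$$g_P[\sigma]=F_P[\sigma],\qquad g^P[b,\tau]=F^P[b,\tau]\quad(b\in\{0,1,*\}).\eqno(1)$$
The second follows from (C2), because $F_P[\sigma]$ takes all three values. Whether
the negation is needed can be read from $g_P$ alone, and also from $g^P$ alone.

For (a), apply (1) to each part at its owner and to $M$ at the top. The portion of an
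$S$-query on a part is such a $\sigma$, and its portion outside $M$ is such a $\tau$.

For (b), take a terminal node $w$ other than the top and put $P=X_w$. Both the
portion $\sigma$ of the query on $X_w$ and $a_w^b$, where $b=F_w[\sigma]$, are portions
of elementary queries at $w$. By (1), replacing $\sigma$ with $a_w^b$ changes neither
answer. This removes $w$ from the frame. Repeat until the query is elementary.

For (c), induction from the leaves shows that each node of the formula, with leaf set
$M$, computes $\pm F_M$. Indeed, its inputs compute $\pm F_{M_i}$ and the
normalization removes the signs. Hence $g=\pm F$, and (C2) fixes the sign.\hfill$\Box$

Consider a cell with frame $S$ and a pattern $p\in\{0,1\}^r$. An $S$-query
{\it covers} $p$ if $F$ is constant on it and it contains a point $\rho_S(t)$, with $t$
Boolean, at which $F_{M_i}=p_i$ for all $i$ and $F^M$ is sensitive to its first input.
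A set of queries {\it covers the cell} if it covers every $p$. Clearly,
$$\text{if $F\langle\Gamma\rangle$ agrees with $F$ on the queries covering the cell,
then $\Gamma=\Phi$.}\eqno(2)$$

{\bf Lemma 3.} {\it There are the following sets of subcubes, on each of which $F$ is
constant.

{\rm(a)} For $2\le s\le l$, a set $Q_s(F)$ of size $O(n^{\lceil s/2\rceil})$ covers all
cells with at most $s$ parts. It can be constructed in polynomial time.

{\rm(b)} For nonempty $Y\subseteq K$, a set $Q(F,Y)$ of size
$O(|Y|\,n^{\lceil l/2\rceil-1})$ covers all cells that have at most $l-1$ parts, one
of which lies in $Y$.

{\rm(c)} If $l\ge4$ and $F$ has no linear nodes, both size bounds hold with floors in
place of ceilings.}

{\bf Proof.} Given a cell and a pattern $p$, choose a Boolean $t$ that realizes $p$
and makes $F^M$ sensitive. Walk down the frame, starting with the top as an
{\it active} node. If an active conjunctive node has a blocking child, keep one such
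child and free everything else below the node. At any other active node keep all
children. Kept children that belong to $S$ become active. Every active node is
constant on the resulting query, so the query covers $p$. It remains to choose $t$ so
that few different queries arise.

(a) Call a node of $S$ {\it special} if it is terminal or has at least two blocks.
For $r\ge2$, each special node accounts for at least two of the $r+1$ objects
consisting of the parts and the outer block. So the number $j$ of special nodes is at
most $\lceil r/2\rceil$. This also holds for $r=1$. The special nodes determine $S$ up
to $O(1)$ choices, because they include its terminal nodes and $|S|\le l$.

At a prime node the query has $O(1)$ possibilities. At a non-prime node that is not
special there is at most one block. We take all its boundary children to be passing
(zero, at a linear node), except possibly the first. This again leaves $O(1)$
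possibilities. At a special conjunctive node $w$ we only have to name the kept child,
or say that all children are passing. At a special linear node $w$ we take the
boundary values from a vector of $Z_w$ with the required parities on its parts.

Thus a special node $w$ contributes $O(\deg w)$ possibilities. Summing over the
special nodes gives $O(n^j)$ queries. All possibilities just counted can be listed in
polynomial time; we retain those on which $F$ is constant.

(b) Cells with $j<\lceil l/2\rceil$ need $O(n^{\lceil l/2\rceil-1})$ queries by this
count. Otherwise $2j\le r+1\le l$ forces $2j=r+1=l$. Then every part is owned by a
special node, and every special node is non-prime with exactly two blocks.

Let $w$ own the part lying in $Y$, and order its boundary children cyclically. Some
child $u$ in this part is followed by a child $u'$ of the other block. We realize the
required values at $w$ by changing only $u$ and $u'$ from their passing or zero values.
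Given the other special nodes, the node $u$ now determines $w$ and the choices at $w$
up to $O(1)$ possibilities. Fewer than $2|Y|$ nodes $u$ satisfy $X_u\subseteq Y$. So
one factor $n$ is replaced by $|Y|$.

(c) Let $S$ have $q$ terminal nodes, so $q\le\max(1,r/2)$. The subtree of active
nodes has at most $q$ terminal nodes. A conjunctive node that keeps a blocking boundary
child is one of them. Without linear nodes, the query is therefore determined up to
$O(1)$ choices by at most $q$ nodes of the tree. This gives $O(n^q)$ queries. It proves
the new bound in (a), and the new bound in (b) unless $q=\lfloor l/2\rfloor$. In that
case $2q\le r\le l-1$ forces $r=2q$. The special nodes are then exactly the terminal
ones, each with two blocks, and the argument of (b) applies.\hfill$\Box$

{\bf Finding a close hypothesis.}

We will form hypotheses by majority vote, and must be able to refute one that lies
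outside $R_l$. With point queries, the degree of the polynomial needed for such
refutations can grow with the arity of the basis \cite{CFV}. With identity queries it
does not.

{\bf Lemma 4.} {\it For every function $F\notin R_l$ of $n$ variables there is a set
of $O(n^2)$ queries such that no function in $R_l$ agrees with $F$ on all of them.}

{\bf Proof.} By passing to a subcube, assume that all proper restrictions of $F$ are
in $R_l$. Then $F$ has more than $l$ variables. It has no module $A$ with
$2\le|A|\le l$, since substituting $F_A$ into a proper restriction would give
$F\in R_l$. On the other hand, every $g\in R_l$ on these variables has such a module.

For each $A$ with $2\le|A|\le l$, choose assignments $\alpha,\beta$ outside $A$ such
that $F_\alpha$ and $F_\beta$ are nonconstant and $F_\alpha\ne\pm F_\beta$. Choose them
at minimal Hamming distance, and let $D(A)$ be the set where they differ. By minimality,
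every assignment strictly between them makes $F$ constant on $A$.

{\it Case 1: $|D(A)|\le l$ for all $A$.} Generate a family of sets as follows. Start
with all pairs. With each generated $A$ of size less than $l$, generate $A\cup\{x\}$ for
all $x\in D(A)$. There are $O(n^2)$ sets. For each of them, query all points of
$F_\alpha$ and $F_\beta$.

Suppose that $g\in R_l$ agrees with the answers. Let $M$ be a module of $g$ with
$2\le|M|\le l$, and let $A$ be a maximal generated subset of $M$. By maximality,
$M\cap D(A)=\varnothing$. Then $A$ is a module of every restriction of $g$ to
$A\cup D(A)$, which contradicts the answers.

{\it Case 2: $D=D(A)$ has more than $l$ elements for some $A$.} Negate variables so
that $\alpha$ is all zeros and $\beta$ is all ones on $D$. We first show that the
restriction of $F$ to $A\cup D$ is not in $R_l$.

Otherwise, take the lowest node containing $D$ in its $l$-formula. One child of this
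node meets $D$ in a proper subset $E$ with $|E|\ge2$. Let $\phi_e$ be the function of
this child under an assignment $e$ to $E$. Let $h_b$ be the rest of the formula when all
of $D\setminus E$ is set to $b$. Then $h_b(\phi_e,\,\cdot\,)$ is nonconstant iff $e$ is
the vector $\mathbf b=(b,\dots,b)$.

If $\phi_{\mathbf b}$ were nonconstant, then $h_{1-b}$ would be constant, which is
impossible. So $\phi_{\mathbf 0}$ and $\phi_{\mathbf 1}$ are constants, and they are
different. For any third $e$, the function $\phi_e$ takes the value $\phi_{\mathbf b}$
somewhere for some $b$. Then $h_b(\phi_e,\,\cdot\,)$ is nonconstant, a contradiction.

By minimality of $F$, it follows that $A\cup D$ is the set of all variables. We now show
that $O(n)$ queries determine $F$ completely. Take distinct $w,w'\in D$. We claim that on
the face $w=0$, $w'=1$ the function $F$ has at most $(l+1)^3$ essential variables. None
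of them is in $A$.

Fix $w=0$ and all variables of $A$ except one, $x$, so that $F_\alpha$ still depends on
$x$. The result is in $R_l$, and is sensitive to $x$ only at the zero assignment to
$D\setminus\{w\}$. In its $l$-formula without unary gates, follow the path from the root
to $x$. The side inputs divide $D\setminus\{w\}$ into {\it groups}, with $1$ to $l-1$
groups per gate.

The formula is sensitive to $x$ iff each of these gates is sensitive to its input on the
path. So each gate is sensitive only when all its groups are zero. Consequently, each
side input depends only on whether its group is zero. At a nonzero assignment, the value
of $F$ is therefore determined by the highest gate with a nonzero group and by which of
its groups are nonzero. Fixing $w'=1$ instead gives a second such description, with other
gates and groups, and with zeros and ones exchanged.

Suppose that changing $y$ from $0$ to $1$ changes $F$ at some point of the face. By the
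first description, we may assume that this point has ones in $D$ only at $w'$ and at one
position in each nonzero group of its highest nonzero gate. After $y$ is changed, there
are at most $l+1$ ones in $D$. In the second description, the group of $y$ and all groups
of higher gates must then consist of ones. Thus $y$ belongs to one of the first $l+1$
gates, in a group of size at most $l+1$. This proves the claim.

Order $D$ cyclically. The faces given by consecutive pairs $w,w'$ contain all assignments
to $D$ except $\alpha$ and $\beta$. Each face is a union of $O(1)$ subcubes on which $F$
is constant. These subcubes and the points of $F_\alpha,F_\beta$ determine
$F$.\hfill$\Box$

From now on, $f\in R_l$ is the unknown function of $n$ variables. A hypothesis $F$ is
also regarded as a function on its set $K$ of essential variables. Queries constructed for
$F$ are asked {\it with all variables outside $K$ left free}. If $F$ is constant on such a
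query and $f$ gives the same answer, then so does $f_\alpha$ for every assignment $\alpha$
outside $K$. For $|K|\le1$, let $\mathcal C(F)$ consist of all points on $K$. In this case
agreement on $\mathcal C(F)$ proves that $f=F$.

The next lemma uses the halving method of Moshkov \cite{MOSH} and Heged\H{u}s \cite{HEG}.

{\bf Lemma 5.} {\it There is a procedure that returns a function $F\in R_l$ such that all
queries of $\mathcal C(F)$ have been asked and $F$ agrees with every answer received so
far. Any $m$ calls, with arbitrary queries between them, make $O(n^3+mn^2)$ queries of their
own. If $f$ is known to be monotone, $F$ can be taken monotone.}

{\bf Proof.} Let $V$ be the set of functions in $R_l$, monotone if required, that agree with
the answers so far. Put $\varepsilon=(\ln n)/n^2$, and let $n\ge3$. While there is a query
for which no answer is shared by more than $(1-\varepsilon)|V|$ members, ask it. As
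$\ln|V|=O(n\log n)$ initially, there are $O(n^3)$ such queries over all calls.

When there is none, every query has a majority answer, and for any three queries some member
of $V$ gives all three majority answers. Define $F$ by the majority values at points. The
answer on a subcube is determined by the answers on its two halves. By induction on dimension,
$F[\rho]$ is therefore the majority answer for every $\rho$. In particular, $F$ agrees with
all earlier answers. If all members of $V$ are monotone, so is $F$.

If $F\notin R_l$, ask the queries of Lemma 4. Otherwise ask $\mathcal C(F)$. If all answers
agree with $F$, which is possible only in the second case, return $F$. If one does not, start
again. Each restart multiplies $|V|$ by less than $\varepsilon\le1/n$. There are thus $O(n)$
restarts in total, each costing $O(n^2)$ queries.\hfill$\Box$

\medskip

{\bf Proof of Theorem 1.}

Lower bound. Put $q=\lfloor l/2\rfloor$. We use disjoint sets $Y_1,\dots,Y_q$ of $\Theta(n)$
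variables each. For $y=(y_1,\dots,y_q)\in Y_1\times\dots\times Y_q$, let $e_y$ be the assignment
to their union with zeros exactly at $y_1,\dots,y_q$. Write $z_i$ for the conjunction of
$Y_i\setminus\{y_i\}$. All the functions below have $n$ essential variables.

First let $l\ge4$, and let the $Y_i$ contain all variables. As in Angluin's lower bound for
monotone DNF \cite{ANG}, we add one term to a read-once DNF:
$$F=\bigvee_{i=1}^q\bigwedge Y_i,\qquad
g_y=\bigvee_{i=1}^q(y_i\land z_i)\ \lor\ \bigwedge_{i=1}^q z_i.$$
Both are read-once in $B_l^+$, and they differ only at $e_y$. A subcube that distinguishes them
contains $e_y$, and one of them is constant on it. If $F$ is constant, the subcube fixes every
$y_i$ to zero, which determines $y$. If $F$ is not constant, then $g_y$ is identically $1$, so
$e_y$ is the lowest point of the subcube. Again $y$ is determined. Hence $\Omega(n^q)$ queries are
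needed. This settles even $l$.

Now let $l=2q+1$, and reserve one more set $Z$ of $\Theta(n)$ variables. Let $\chi_y$ be the
indicator of the assignment $e_y$. For nonempty $W\subseteq Z$ put
$$F=\bigoplus_{i=1}^q\bigwedge Y_i\ \oplus\ \bigoplus Z,\qquad
g_{y,W}=F\oplus\Big(\chi_y\land\bigoplus W\Big).$$
The function $g_{y,W}$ is the sum modulo $2$ of $\bigoplus(Z\setminus W)$ and a gate with the $l$
inputs $y_1,z_1,\dots,y_q,z_q,\bigoplus W$. So it is in $R_l$. Consider a query $\rho$ that
distinguishes it from $F$.

If $\rho$ leaves some $z\in Z$ free, then $F$ is nonconstant on $\rho$. The function $g_{y,W}$ can be
constant only if $\rho$ fixes the $Y_i$ to $e_y$ and $z\in W$.

If $\rho$ fixes $Z$ to a vector $\zeta$, then $\bigoplus_{z\in W}\zeta_z=1$, and the two functions differ
at exactly one point of $\rho$. When $F$ is constant on $\rho$, so is each of its conjunctions; then
$\rho$ fixes all $y_i$ to zero, which determines $y$. When $F$ is nonconstant, the point of difference is
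the only point of $\rho$ with its value of $F$. There are at most two such points.

Thus each query concerns at most two tuples $y$. For each of them, it is useless once the indicator vector
of $W$ satisfies one homogeneous linear equation over $GF(2)$. With fewer than $\frac12|Z|\prod_i|Y_i|$
queries, some $y$ receives fewer than $|Z|$ equations. A nonzero solution gives an undetected $g_{y,W}$. So
$\Omega(n^{q+1})$ queries are needed.

Upper bound. For the given function $F$, ask $\mathcal C(F)$ and $Q_l(F)$. These are
$O(n^2+n^{\lceil l/2\rceil})=O(n^{\lceil l/2\rceil})$ queries. Let $g\in R_l$ agree with $F$ on them. It is
close to $F$ by Lemma 1. By Lemma 2(a) and (2), every normalized gate of its $l$-formula equals the
corresponding $\Phi$. Lemma 2(c) gives $g=F$.\hfill$\Box$

\medskip

{\bf Proof of Theorem 2.}

Lower bound. On the function $F$ of the preceding proof, a learning algorithm must ask queries that exclude
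all the alternatives constructed there. They have $n$ essential variables, so the bound holds for both $Ess$
and $Diag$.

Upper bound. We give two algorithms for $Diag$. The first runs in polynomial time and makes
$O(n^{\lfloor l/2\rfloor+1})$ queries, which suffices for odd $l$ and for $l=4$. The second makes
$O(n^{\lceil l/2\rceil}+n^3)$ queries, which suffices for $l\ge5$.

\smallskip

{\it The first algorithm.} Put $d=\lfloor l/2\rfloor$. As in \cite{V09}, the function is built up one variable
at a time. We maintain a set $K$, an assignment $\alpha$ outside $K$, and the function $F=f_\alpha$ with its
reduced tree. All variables of $K$ are essential for $F$. Initially $K$ is empty. We show how to add a variable,
or prove that $f=F$, with $O(n^d)$ queries. For $|K|\le1$, use all points on $K$ in place of $Q_{l-1}(F)$ in
Step 1, and find $F'$ in Step 2 by asking these points.

Suppose that $f_\beta=F$ and that $\beta'$ differs from $\beta$ in one variable $y$. Take an $l$-formula without
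unary gates for the restriction of $f$ to $K\cup\{y\}$. Changing $y$ affects only its parent gate, which has at
most $l-1$ other inputs. Therefore
$$f_{\beta'}=F\langle\Gamma\rangle\ \text{ for some cell with at most $l-1$ parts.}\eqno(3)$$
By (2), if $f_{\beta'}$ agrees with $F$ on $Q_{l-1}(F)$, then $f_{\beta'}=F$.

{\it Step 1: finding a new variable.} Let $y_1,\dots,y_m$ be the variables outside $K$. Let $C_j$ be the subcube
obtained from $\alpha$ by freeing $y_1,\dots,y_j$. Start with $j=m$ and go through the queries
$\rho\in Q_{l-1}(F)$. For each, ask $(\rho,C_j)$, and decrease $j$ as long as the answer differs from $F[\rho]$.
This takes $O(n^d)$ queries.

At the end, $f_\beta$ agrees with $F$ on $Q_{l-1}(F)$ for all $\beta\in C_j$. Since $C_j$ is connected and contains
$\alpha$, (3) gives $f_\beta=F$ throughout $C_j$. If $j=m$, we are done. Otherwise the last failed query
$(\rho,C_{j+1})$ contains a point where $f$ differs from $F[\rho]$. We find one by fixing variables one at a time.
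Its portion $\beta'$ outside $K$ is not in $C_j$. Changing $y=y_{j+1}$ turns it into some $\beta\in C_j$. So
$f_\beta=F$ and $F'=f_{\beta'}\ne F$. It remains to find $F'$.

{\it Step 2: finding $F'$.} We try every frame $S$ with at most $l$ nodes and at most $d$ terminal nodes. The frame
of the cell in (3) is among them. We analyse the following procedure on the assumption that $S$ is this frame. A trial
is abandoned as soon as it behaves in a way that the assumption excludes.

For Boolean $t$ put $\psi(t)=F'(\rho_S(t))$. The function $F'$ is obtained from the tree of $F$ by replacing $S$ with
the single gate $\pm\psi$, where the sign is known. An $S$-query returns $\psi[t]$. Define the {\it value} of a set of
boundary children of a linear node to be its parity. At a conjunctive node, let the value say whether all its members
are passing. Then $\psi$ depends only on the values of the blocks and on the $O(1)$ boundary children of prime nodes.
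There are at most $l$ blocks.

We maintain a partition of the boundary children of each non-prime node into {\it classes}, each a union of blocks.
Initially each node has one class, if it has any boundary children. Choose two reference assignments for each class, one
for each value. Query $\psi$ on all their combinations, with all values of the boundary children of prime nodes. This gives
a table of size $O(1)$.

Call a set $J$ of classes {\it admissible} if $|J|$, plus the number of terminal nodes with no class in $J$, is at most $d$.
The set $J^*$ of classes containing at least two blocks is admissible. This is clear for a cell with one part. Otherwise each
of the counted items accounts for two of the at most $l$ objects consisting of the parts and the outer block.

For every admissible $J$, ask all queries of the following form. Classes outside $J$ take reference assignments, and boundary
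children of prime nodes take Boolean values. A class of $J$ at a linear node $w$ takes its values from a vector of $Z_w$. A
class of $J$ at a conjunctive node is all passing, or has one blocking child and the other members free.

Each of these queries fixes the values of all classes, so the table predicts a constant answer. Every combination of block
values occurs inside some query for $J^*$. Hence, if all predictions are right, the table describes $\psi$. We then record the
resulting {\it candidate} for $F'$.

If a prediction fails, fix the free children one at a time to find a Boolean vector at which the table is wrong. Replace the
classes of $J$ by reference assignments one at a time. We obtain two vectors with different values of $\psi$ that differ only
inside one class $C\in J$ and give $C$ the same value. Keep everything outside $C$ fixed. We split $C$ into two unions of blocks
with $O(|C|)$ queries.

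At a linear node, join the two vectors by at most $|C|$ moves, each changing two coordinates. This yields a vector $s$ and children
$u,u'$ with $\psi(s^u)\ne\psi(s^{u'})$, where $s^u$ is $s$ with coordinate $u$ changed. Split $C$ according to the value of
$\psi(s^u)$, which is constant on each block.

At a conjunctive node, both vectors have a blocking child in $C$. One of them has a value of $\psi$ different from that of the
all-blocking assignment. Sweep through its passing children, making each one blocking if this preserves the value of $\psi$. Repeat
until a sweep changes nothing. At most $l$ sweeps can destroy an all-passing block. A sweep that destroys none removes all passing
children of the other blocks, and the next sweep changes nothing. The final passing set is thus a nonempty proper union of blocks. It
splits $C$.

After a split we build a new table and repeat. There are at most $l$ splits. Write $w_C$ for the node of a class $C$. The queries for a
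set $J$, including a possible split, number $O(\prod_{C\in J}\deg w_C)$. If $S$ has $q$ terminal nodes, admissibility bounds this by
$$O\Big(n^{d-q}\prod_{w\text{ terminal}}\deg w\Big).$$
The terminal nodes determine $S$ up to $O(1)$ choices. So all trials together take $O(n^d)$ queries and give $O(n^d)$ candidates, one of
which is $F'$.

While two candidates remain, find a point where they differ, ask it, and discard a wrong one. If they are equal, discard either. They can be
compared in polynomial time by dynamic programming over the tree of $F$. Indeed, each subtree passes upwards only $O(1)$ bits for either
candidate, and the children of a non-prime node can be processed one at a time.

Finally, the restriction of $f$ to $K\cup\{y\}$ is the tree of $F$ with the surviving frame replaced by a gate on $O(1)$ inputs. These inputs are
$y$, the class values and the boundary children of prime nodes. Decomposing this gate and contracting edges gives the new reduced tree. There are
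at most $n+1$ iterations, so the algorithm makes $O(n^{d+1})$ queries.

\smallskip

{\it The second algorithm.} Put $c=2^l$. In round $t=1,2,\dots$, obtain a hypothesis $F_t$ by Lemma 5. Let $K_t$ be its set of essential variables,
and put $K_t=\varnothing$ for $t\le0$. If $|K_t|\le1$, then $f=F_t$ and we stop. Let
$$Y_t=K_t\setminus K_{t-c}$$
be the set of recently found variables. As long as $Y_t$ is nonempty, ask $Q(F_t,Y_t)$ in round $t$. Let $t^*$ be the first round with $Y_t$ empty. In
each of the $c$ rounds $t^*,\dots,t^*+c-1$, ask $Q_l(F_t)$. Output the hypothesis of the last of these rounds. For the analysis, imagine that Lemma 5 is
called once more afterwards.

Both $f$ and $F_{t+1}$ belong to $R_l$ and agree with $F_t$ on $\mathcal C(F_t)$. Hence, for every $\alpha$ outside $K_t$,
$$f_\alpha\ \text{ and }\ (F_{t+1})_\alpha\ \text{ are close to }F_t.\eqno(4)$$
In particular, $K_t\subseteq K_{t+1}$, and all variables in $K_t$ are essential for $f$. Each variable lies in at most $c$ sets $Y_t$, so there are $O(n)$
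rounds. Lemmas 3 and 5 bound the number of queries by $O(n^{\lceil l/2\rceil}+n^3)$.

To prove correctness, fix an $l$-formula for $f$ on its essential variables. All its gates depend on all their inputs. An input of a gate $N$ is
{\it visible} in round $t$ if its set of leaves meets $K_t$. Suppose that $N$ has a visible input. By (4), the traces of its visible inputs on $K_t$ form a
cell of $F_t$. Let $\mathcal I_t(N)$ be the family of nonempty sets of visible inputs for which the union of the traces is a module of $F_t$. It has fewer
than $c$ members.

{\bf Claim.} {\it Suppose that $N$ has the same visible inputs in rounds $t$ and $t+1$. Then $\mathcal I_{t+1}(N)\subseteq\mathcal I_t(N)$. If equality holds
and the queries of round $t$ cover the cell of $N$, then the normalized gate of $f_\alpha$ at $N$ equals $\Phi$ for every $\alpha$ outside $K_t$.}

The inclusion follows from (4) by taking traces of modules. Assume equality, and let $S$ be the frame of the cell. Each node of $S$ other than the top is a union
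of parts and a module of $F_t$. It is therefore the trace of a module of $F_{t+1}$, and so is a module of every $(F_{t+1})_\alpha$. By Lemma 2(b), all these
restrictions agree with $F_t$ on all $S$-queries.

Since $F_t$ is constant on each covering query, $F_{t+1}$ gives the same constant answer when the variables outside $K_t$ are free. But $F_{t+1}$ agrees with the
answers received in round $t$. Thus every $f_\alpha$ agrees with $F_t$ on the covering queries. Lemma 2(a) and (2) complete the proof of the claim.

We next show that $K_{t^*}$ contains all essential variables. Otherwise some gate $N$ has both visible and invisible inputs in round $t^*$. Let $s$ be the first round
in which it has this set of visible inputs. One of them does not meet $K_{s-1}$. Its trace therefore lies in $Y_t$ for $s\le t<s+c$, and $s+c\le t^*$. In all these
rounds the cell of $N$ has at most $l-1$ parts, so it is covered by $Q(F_t,Y_t)$.

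The family $\mathcal I_t(N)$ cannot shrink $c$ times. By the claim, in one of these rounds all the $f_\alpha$ have the same normalized gate at $N$. However, $N$ depends
on its invisible inputs, and these inputs can be given arbitrary values. So there are $\alpha,\beta$ that differ only below the invisible inputs and induce different gates
at $N$. The functions below the visible inputs and above $N$ are the same for $\alpha$ and $\beta$. By Lemma 2(a), the normalizing negations are the same too. The normalized
gates therefore differ, a contradiction.

In the last $c$ rounds, then, all inputs are visible and all cells are covered. For each gate $N$, one of these rounds has $\mathcal I_{t+1}(N)=\mathcal I_t(N)$, and the
normalized gate of $f$ then equals $\Phi$. Every member of $\mathcal I_t(N)$ is a module of $\Phi$, and so gives a module of $f$. By (C1), it is a module of all later hypotheses.
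Hence $\mathcal I_t(N)$ never changes again. In the last round the claim applies to all gates at once. Lemma 2(c) shows that the output equals $f$.\hfill$\Box$

\medskip

{\bf Proof of Theorem 3.}

The lower bound is given by the first family in the proof of Theorem 1, which is read-once in $B_l^+$.

For the upper bound, run the second algorithm with the monotone version of Lemma 5. A linear node would give a restriction of the form $\pm(x\oplus y)$, so no hypothesis has one. By
Lemma 3(c), the algorithm makes $O(n^{\lfloor l/2\rfloor}+n^3)$ queries. This is $O(n^{\lfloor l/2\rfloor})$ for $l\ge6$. For a monotone function, the answer on a subcube is determined by
the values at its lowest and highest points. Each query thus costs at most two point queries.\hfill$\Box$

\medskip

The table collects the bounds. The entries for $B_l$ with point queries were known before.

\bigskip

{\centering\small
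\begin{tabular}{|c|l|l|}
\hline
 & \multicolumn{1}{c|}{$B_l^+$, $l\ge6$} & \multicolumn{1}{c|}{$B_l$, $l\ge3$}\\\hline
$f(x)$ & $L[Diag]=\Theta(n^{\lfloor l/2\rfloor})$ & $L[Alt]=\Theta(n^l)$\\
 & & $L[Diag]=2^n$\\\hline
$\neq$ & $L[Diag]=\Theta(n^{\lfloor l/2\rfloor})$ & $L[Alt]=\Theta(n^{\lceil l/2\rceil})$\\
 & & $L[Diag],\,L[Ess]=\Theta(n^{\lceil l/2\rceil})$ for $l\ne4$\\\hline
\end{tabular}
\par}

\bigskip

Our results do not give tight bounds for the binary bases studied in \cite{V09}. They also leave the following questions.

\begin{enumerate}
\item Is $L_{\neq}[Diag,B_4](n)=O(n^2)$?
\item Can the bounds of Theorem 2 for even $l$, and of Theorem 3, be attained in polynomial time?
\item What is the order of growth of $L_{\neq}[Diag,B](n)$ for each individual finite basis $B$?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ABNNR} N.~Alon, J.~Bruck, J.~Naor, M.~Naor, R.\,M.~Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs.
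\textit{IEEE Transactions on Information Theory.} 1992. 38(2). 509--516.

\bibitem{ANG} D.~Angluin. Queries and concept learning.
\textit{Machine Learning.} 1988. 2(4). 319--342.

\bibitem{AHK} D.~Angluin, L.~Hellerstein, M.~Karpinski. Learning read-once formulas with queries.
\textit{Journal of the ACM.} 1993. 40(1). 185--210.

\bibitem{ASH} R.\,L.~Ashenhurst. The decomposition of switching functions.
\textit{Proc. International Symposium on the Theory of Switching.} Harvard University Press, 1959. 74--116.

\bibitem{BHH} N.\,H.~Bshouty, T.\,R.~Hancock, L.~Hellerstein. Learning Boolean read-once formulas over generalized bases.
\textit{Journal of Computer and System Sciences.} 1995. 50(3). 521--542.

\bibitem{C12} D.\,V.~Chistikov. Checking tests for read-once functions over arbitrary bases.
\textit{Proc. CSR 2012.} arXiv:1203.0631.

\bibitem{CFV} D.~Chistikov, V.~Fedorova, A.~Voronenko. Certificates of non-membership for classes of read-once functions.
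\textit{Fundamenta Informaticae.} 2014. doi:10.3233/FI-2014-1032.

\bibitem{CV} D.\,V.~Chistikov, A.\,A.~Voronenko. Learning read-once functions using subcube identity queries. 2010. arXiv:1007.1073.

\bibitem{HEG} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning.
\textit{Proc. COLT 1995.} 108--117.

\bibitem{KUZ} A.\,V.~Kuznetsov. On read-once switching circuits and read-once compositions of functions in the algebra of logic.
\textit{Trudy Matematicheskogo Instituta Steklova.} 1958. Vol.~51. 186--225. [in Russian]

\bibitem{MR} R.\,H.~M\"ohring, F.\,J.~Radermacher. Substitution decomposition for discrete structures and connections with combinatorial optimization.
\textit{Annals of Discrete Mathematics.} 1984. Vol.~19. 257--356.

\bibitem{MOSH} M.\,Yu.~Moshkov. Conditional tests.
\textit{Problemy Kibernetiki.} 1983. Vol.~40. 131--170. [in Russian]

\bibitem{NN} J.~Naor, M.~Naor. Small-bias probability spaces: efficient constructions and applications.
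\textit{SIAM Journal on Computing.} 1993. 22(4). 838--856.

\bibitem{V07} A.\,A.~Voronenko. Recognizing the nonrepeating property in an arbitrary basis.
\textit{Computational Mathematics and Modeling.} 2007. 18(1). 55--65.

\bibitem{V09} A.\,A.~Voronenko. New learning and testing problems for read-once functions. 2009. arXiv:0912.3627.

\end{thebibliography}
\end{document}
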